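# Stability Inherited from the Flow: Sharp Rollout Bounds for Variational Latent Markov Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational latent Markov operators are trained on noisy one-step transitions and deployed by iterating their mean transition. Liao, Guilleminot and Tarokh bounded the error of this rollout by a sum that grows like $\Lambda_T^n$, where $\Lambda_T$ is the Lipschitz constant of the learned map. This constant can be arbitrarily large at the exact minimizer of the KL loss, even for static data. We replace it by the Lipschitz constant $L$ of the true encoded flow, measured in the metric of the encoder noise. For a fixed encoder covariance and stationary data, every Lipschitz minimizer has squared $n$-step error at most $2nL^{2n}V$ in this metric. Here $V$ is a free energy of the initial state, whose mean is at most four times the mutual information between state and code. The bound holds in Hilbert space, needs no geometric assumption on the data, and is optimal, including the constant $2$. We extend it to state-dependent covariances, nonstationary data and Lipschitz transitions with small excess loss. Under a curvature condition, we also show that the rollout stays within noise distance of the encoded states for all time.

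## 1 Introduction

Learned surrogates for time-dependent partial differential equations (PDEs) are usually fitted to single time steps and then applied many times in succession. Their usefulness depends on how errors behave under this repetition. A common way to improve that behavior is to add noise to the training inputs, although the noise is normally switched off at deployment (Sanchez-Gonzalez et al., 2020; Wikner et al., 2022).

Liao, Guilleminot and Tarokh (2026) gave this practice a variational form on function spaces. A Gaussian encoder perturbs the latent state, and a Kullback–Leibler (KL) term aligns the learned transition with the encoding of the true next state. Their main rollout result, recalled as (3) below, converts the KL term into a one-step defect. It then propagates the defects through powers of the Lipschitz constant $\Lambda_T$ of the learned transition. They suggest that training tempers this amplification, but do not prove it.

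A smaller estimate of $\Lambda_T$ cannot close the gap. The minimizer of the KL term is a denoiser, and a denoiser is steep between well-separated states. The bound can therefore grow exponentially for a perfectly trained model of a system that does not move.

In this paper we analyze the same deterministic rollout through a free energy that measures how well the training data explain the current latent state. Every departure from the true dynamics consumes free energy, so all departures share one budget. Our contributions are:

- *Sharp bound at the optimum.* For minimizers of the KL term, the growth rate is set by the true flow and the encoder, and $\Lambda_T$ does not appear (Theorem 3.3). For nonexpansive flows with fixed encoder covariance and stationary data, the error grows at most like $\sqrt n$.
- *Control by the excess loss.* The bound extends to Lipschitz transitions whose KL loss is close to its minimum (Theorem 3.4). No error is assumed small along the rollout itself.
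- *Confinement for all time.* Under a curvature condition on the encoded states, a loss tolerance independent of the horizon keeps the rollout near them (Theorem 3.5). If the total loss is small, no assumption on the flow is needed (Proposition 3.6).
- *Optimality.* The main bound is asymptotically attained, and some dependence of the tolerance on dimension and on $\Lambda_T$ is unavoidable (Proposition 4.1).

### 1.1 Related Work

**Rollout bounds for learned dynamics.** The closest result is that of Liao et al. (2026, §3.3.2). Chen and Deng (2026) obtain a uniform bound for a noise-trained latent solver by assuming that its ideal transition contracts. The classical alternative propagates errors through the true flow, but then requires the defect at the states that the model itself visits. Armegioiu (2026) gives a Wasserstein version of this argument. Here the corresponding defects are bounded from the training objective.

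**Noise injection.** Block et al. (2023) avoid exponential compounding in behavior cloning with stabilizing controllers, a generative policy, and noise added during execution. Zhang et al. (2025) do so by perturbing the actions of a stabilizing expert and recording its response. Liu, Zanna and Bruna (2026) correct drift by diffusion-based denoising at inference. The rollout studied here involves no sampling or correction, and training uses only unperturbed reference trajectories.

**Mean shift and contractions.** With a fixed covariance, the optimal transition is a Gaussian kernel analog forecast (Zhao and Giannakis, 2014). For static data it is the mean-shift map. Mean shift increases the kernel density and has square-summable steps (Comaniciu and Meer, 2002). It is an EM algorithm (Carreira-Perpiñán, 2007), and so decreases a free energy in the sense of Neal and Hinton (1998). Lemma 3.2 extends this descent to data carried by a nonlinear flow, using the variance comparison familiar from proofs of the theorem of Kirszbraun (1934). Aishwarya and Li (2024) prove related inequalities for the entropy of Gaussian mixtures under contractions. We know of no earlier rollout bound obtained in this way.

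### 1.2 Roadmap

§2 fixes the model and the assumptions. §3 states the rollout bounds, and §4 shows in what sense they are optimal. §5 discusses their limits. Appendix A collects known tools, and Appendix B contains the proofs.

**Notation.** We write $\mathsf N(x,\Sigma)$ for a Gaussian measure, $S_\#\pi$ for a pushforward, and $\det$ for the Fredholm determinant. The norm of the latent space is $\|\cdot\|$. The variance of a random vector is its mean squared distance from its mean, in the norm under discussion.

## 2 Problem Setting and Preliminaries

### 2.1 Latent Model and Mean Rollout

Let $\mathcal U$ be a separable Banach space of physical states and $\mathcal Z$ a separable Hilbert space of latent states. Let $S$ be the PDE flow over one time step, and let $\mathcal M\subset\mathcal U$ be a Borel set with $S(\mathcal M)\subset\mathcal M$. A reference trajectory is $U_n^\star=S^nU_0^\star$ with $U_0^\star\in\mathcal M$. If it is random, $\mu_n$ denotes the law of $U_n^\star$.

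The encoder and the transition at step $j$ are
$$
Q(\cdot\mid u)=\mathsf N(m(u),C_u),\qquad P_j(\cdot\mid z)=\mathsf N\big(T_j(z),\alpha_j(z)^2K\big).
$$
All maps are Borel, all covariances are trace class, and $K$ is injective. As in Liao et al. (2026), we assume that $0<\alpha_j\le\bar\alpha$, that each $T_j$ is $\Lambda_T$-Lipschitz, and that the decoder mean $D$ is $\Lambda_D$-Lipschitz. Their model is the case in which $P_j$ does not depend on $j$. With $Z_n^\star=m(U_n^\star)$, the mean rollout is
$$
\widehat Z_0=Z_0^\star,\qquad \widehat Z_{j+1}=T_j(\widehat Z_j),\qquad \widehat U_n=D(\widehat Z_n).\tag{1}
$$

### 2.2 The KL Loss and Its Excess

Let $\pi_j$ be the law on $\mathcal M$ under which step $j$ is trained. For $U\sim\pi_j$, write
$$
X=m(U),\qquad X^+=m(SU),\qquad Y\sim Q(\cdot\mid U).
$$
The dynamic KL loss is
$$
\kappa_j^2=\mathbb E\,D_{\rm KL}\big(Q(\cdot\mid SU)\,\|\,P_j(\cdot\mid Y)\big).\tag{2}
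$$
We assume that $\kappa_j$ and $\mathbb E\|X^+\|$ are finite. For $T_j=T$ and $\pi_j=\mu_j$, Liao et al. prove
$$
\big(\mathbb E\|\widehat U_n-U_n^\star\|_{\mathcal U}^2\big)^{1/2}\le\Lambda_D\sum_{j<n}\Lambda_T^{\,n-1-j}\Big(\eta_j+\bar\alpha\sqrt{2\|K\|_{\rm op}}\,\kappa_j\Big)+\delta_n,\tag{3}
$$
where $\eta_j^2=\mathbb E\|T(Y)-T(X)\|^2$ and $\delta_n^2=\mathbb E\|D(Z_n^\star)-U_n^\star\|_{\mathcal U}^2$. Their predictive refinement changes only the contribution of the final step.

The loss $\kappa_j^2$ generally stays positive under perfect training. We therefore use the *excess loss* $r_j\in[0,\kappa_j^2]$. It is $\kappa_j^2$ minus the infimum of (2) over all Borel maps $T_j$, with the encoder and $\alpha_j$ held fixed.

### 2.3 Noise Geometry and Assumptions

Fix an injective trace-class covariance $C$ with eigenpairs $(c_i,e_i)$. For $\tau\ge0$, define
$$
|h|_\tau^2=\sum_i\frac{\langle h,e_i\rangle^2}{c_i+\tau^2}.
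$$
For $\tau>0$ this norm is equivalent to $\|\cdot\|$. For $\tau=0$ it is the Cameron–Martin norm of $C$, with the value $\infty$ allowed. Latent bounds pass to physical space through
$$
\|\widehat U_n-U_n^\star\|_{\mathcal U}\le\Lambda_D\sqrt{\|C\|_{\rm op}+\tau^2}\;|\widehat Z_n-Z_n^\star|_\tau+\|D(Z_n^\star)-U_n^\star\|_{\mathcal U}.\tag{4}
$$

**Assumption 1 (Comparable covariances).** There are $\chi\ge1$ and $b\ge0$ such that, for $u\in\mathcal M$, we have $C_u=C^{1/2}(I-H_u)C^{1/2}$ with $H_u$ trace class,
$$
0\preceq H_u\preceq(1-\chi^{-2})I,\qquad \det(I-H_u)\ge e^{-2b}.
$$

A fixed covariance has $\chi=1$ and $b=0$. In $\mathbb R^d$, the condition $\chi^{-2}C\preceq C_u\preceq C$ suffices, with $b=d\log\chi$.

**Assumption 2 (Encoded flow at scale $\tau$).** There is $L\ge1$ such that
$$
|m(Su)-m(Su')|_\tau\le L\,|m(u)-m(u')|_\tau\qquad(u,u'\in\mathcal M).
$$

This concerns only pairs of true states, and does not involve the learned transition. For example, linear advection–diffusion on a torus has $L=1$ at every scale when $m$ is the identity and $C$ is a Fourier multiplier.

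**Assumption 3 (Coverage).** There is $\beta\ge0$ such that $S_\#\pi_j\le e^\beta\pi_{j+1}$ for all $j$.

We have $\beta=0$ when the training law is invariant, and also when $\pi_j=\mu_j$. Suppose instead that one map is trained on the time average $\pi=N_0^{-1}\sum_{j<N_0}\mu_j$, and that $\mu_{N_0}\le A\pi$. Then $S_\#\pi\le(1+A/N_0)\pi$, so we may take $\pi_j=\pi$ and $\beta=A/N_0$. In this case our bounds apply beyond the training horizon $N_0$, whereas (3) requires losses at those later times.

## 3 Error Propagation through the Free Energy

Define the *free energy* of a latent state by
$$
V_j^\tau(z)=-\log\int\exp\Big(-\tfrac12|m(u)-z|_\tau^2\Big)\,\pi_j(\mathrm du)\in[0,\infty].\tag{5}
$$
It is small when much of the training mass lies within noise distance of $z$.

### 3.1 One Step of the Rollout

The first lemma writes the learned transition as an average of true next states, plus an error controlled by the excess loss. For $\tau>0$, put
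$$
d_\tau=\sum_i\frac{c_i}{c_i+\tau^2},\qquad J_\tau=\det(I+\tau^{-2}C)^{1/2},\qquad \zeta_j^2=\frac{2\bar\alpha^2\|K\|_{\rm op}J_\tau}{\tau^2}\,r_j .
$$
Let $\Lambda_\tau$ be the least constant such that
$$
\tau\,|T_j(z)-T_j(z')|_\tau\le\Lambda_\tau\|z-z'\|\qquad\text{for all }j,z,z'.
$$
Always $\Lambda_\tau\le\Lambda_T$. The constant $\Lambda_\tau$ discounts expansion into the directions where the encoder noise exceeds $\tau$.

**Lemma 3.1 (Posterior representation).** *Let Assumption 1 hold. Suppose $V_j^\tau(z)<\infty$, and set $F=2\chi^2V_j^\tau(z)+2b$. If $\tau>0$, there is a probability measure $p$ on $\mathcal M$ such that*
$$
2D_{\rm KL}(p\,\|\,\pi_j)+\mathbb E_p|X-z|_\tau^2\le F,\tag{6}
$$
*and $w=T_j(z)-\mathbb E_pX^+$ satisfies*
$$
|w|_\tau\le\Lambda_\tau\sqrt{d_\tau+F}+\zeta_j\,e^{\chi^2V_j^\tau(z)/2}.\tag{7}
$$
*If $\tau=0$ and $r_j=0$, there is $p$ satisfying (6) with $w=0$.*

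The second lemma shows that the tracking error added by such an average is deducted from the free energy.

**Lemma 3.2 (Free-energy descent).** *Let Assumptions 2 and 3 hold at a scale $\tau\ge0$. Let $p$ satisfy (6) with $F<\infty$, let $z^+=\mathbb E_pX^++w$ with $|w|_\tau<\infty$, and let $u\in\mathcal M$ satisfy $|z-m(u)|_\tau<\infty$. Then there is $s\ge0$ such that*
$$
|z^+-m(Su)|_\tau\le L\,|z-m(u)|_\tau+s+|w|_\tau,\tag{8}
$$
$$
2V_{j+1}^\tau(z^+)+s^2\le L^2F+2\beta+|w|_\tau^2.\tag{9}
$$

### 3.2 Minimizers of the KL Loss

For a random initial state, let $\mathcal I$ be the mutual information between $Z_0^\star$ and $Z_0^\star+\Xi$, where $\Xi\sim\mathsf N(0,C)$ is independent. When $C_u\equiv C$, this is the information that the code carries about the initial state.

**Theorem 3.3 (Rollout control by the true flow).** *Let Assumptions 1–3 hold with $\tau=0$, and suppose that $r_j=0$ for $j<n$.*

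*(a) For every initial state $U_0^\star\in\mathcal M$,*
$$
|\widehat Z_n-Z_n^\star|_0^2\le2n\,(\chi L)^{2n}\big[V_0^0(Z_0^\star)+n(b+\beta)\big].\tag{10}
$$

*(b) If $\mu_0\le\varrho\,\pi_0$ for some $\varrho\ge1$, then*
$$
\big(\mathbb E\|\widehat U_n-U_n^\star\|_{\mathcal U}^2\big)^{1/2}\le\Lambda_D\,(\chi L)^n\sqrt{2n\|C\|_{\rm op}\big[4\mathcal I+\log\varrho+n(b+\beta)\big]}+\delta_n .
$$

**Remark (Comparison with the earlier bound).** For a fixed covariance and stationary data, part (b) reads
$$
\big(\mathbb E\|\widehat U_n-U_n^\star\|_{\mathcal U}^2\big)^{1/2}\le\Lambda_D\,L^n\sqrt{8n\|C\|_{\rm op}\,\mathcal I}+\delta_n .
$$
The quantities $\Lambda_T$, $\eta_j$ and $\kappa_j$ in (3) have disappeared. When $L=1$, the growth is $\sqrt n$. The bound (3) grows linearly at $\Lambda_T=1$ and exponentially above it.

The exponential case is common at the optimum. For static data in $\mathbb R^d$ with $C_u=\sigma^2I$, the minimizer has Jacobian $I+\sigma^2\nabla^2\log\nu$, where $\nu$ is the density of $Y$. Thus $\Lambda_T>1$ whenever $\nu$ is not log-concave.

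For a PDE example, give equal weight to the two constant equilibria $\pm\mathbf 1$ of the Allen–Cahn equation on the circle of length one. Take $\mathcal U=\mathcal Z=L^2$, let $m$ and $D$ be the identity, and set $K=(I-\Delta)^{-1}$, $C_u=\sigma^2K$ and $\alpha=\sigma$. The minimizer is $T(z)=\tanh(\sigma^{-2}\langle z,\mathbf 1\rangle)\mathbf 1$. The right side of (3) is then at least $\eta_0\sigma^{-2(n-1)}$ with $\eta_0>0$, while (10) bounds the error by $\sigma\sqrt{2n\log2}$.

### 3.3 Transitions with Positive Excess Loss

**Theorem 3.4 (Rollout control by the excess loss).** *Let Assumptions 1–3 hold at a scale $\tau>0$. Fix a horizon $N$ and an initial state in $\mathcal M$, and put*
$$
\Gamma=\chi\sqrt{L^2+4\Lambda_\tau^2},\qquad B=V_0^\tau(Z_0^\star)+N\big(b+\beta+2\Lambda_\tau^2d_\tau\big)+\tfrac12 .
$$
*If*
$$
4\sum_{j<N}\zeta_j^2\exp\big(\chi^2\Gamma^{2j}B\big)\le1,\tag{11}
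$$
*then $|\widehat Z_n-Z_n^\star|_\tau\le2\,\Gamma^n\sqrt{nB}$ for all $n\le N$.*

**Remark (Choice of scale).** Suppose that the maps $T_j$ are $\Lambda'$-Lipschitz from $\|\cdot\|$ to $|\cdot|_0$, as they always are in finite dimension. Then $\Lambda_\tau\le\tau\Lambda'$. Also $\tau^2d_\tau\to0$ as $\tau\to0$, by dominated convergence. We can therefore choose $\tau$ with $4N\Lambda_\tau^2(1+d_\tau)\le1$, which gives $\Gamma^n\le\sqrt e\,(\chi L)^n$ for $n\le N$. The learned Lipschitz constant then affects the tolerance (11), but not the growth rate.

For an explicit case, take $\mathcal Z=\mathbb R^d$, $C_u=\sigma^2I$, $\bar\alpha^2\|K\|_{\rm op}\le\sigma^2$, $L=1$, $\beta=0$ and $\Lambda_T\ge1$. Put $\Theta=4N(d+1)\Lambda_T^2$ and $V=V_0^0(Z_0^\star)$. Choosing $1+\sigma^2/\tau^2=\Theta$ gives $\zeta_j^2\le2\Theta^{1+d/2}r_j$ and $B\le V+1$. Hence
$$
\sum_{j<N}r_j\le\frac{e^{-3(V+1)}}{8\,\Theta^{1+d/2}}
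\quad\Longrightarrow\quad
\|\widehat Z_n-Z_n^\star\|\le4\sigma\sqrt{n(V+1)}\quad(n\le N).
$$
In fixed dimension, the required excess loss is inverse polynomial in both $N$ and $\Lambda_T$.

### 3.4 Confinement for All Time

For expanding flows, the tolerance (11) shrinks rapidly with the horizon, because an average of encoded states may lie far from all of them. A curvature bound prevents this. We say that $m(\mathcal M)$ has *curvature radius* $\mathcal R\in(0,\infty]$ at scale $\tau$ if
$$
\operatorname{dist}_\tau\big(\mathbb E_qm,\;m(\mathcal M)\big)\le\operatorname{Var}_q(m)/\mathcal R\tag{12}
$$
for every probability measure $q$ on $\mathcal M$ of finite variance, both sides being measured in $|\cdot|_\tau$. Closed convex sets satisfy (12) with $\mathcal R=\infty$. Closed subsets of $\mathbb R^d$ with reach at least $\mathcal R$ in this norm also satisfy it (Appendix A.3).

Let $L_k$ be a Lipschitz constant of the $k$-step encoded flow $m(u)\mapsto m(S^ku)$ in $|\cdot|_\tau$, with $L_0=1$.

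**Theorem 3.5 (Confinement and multistep stability).** *Let Assumption 1 and (12) hold at a scale $\tau>0$. Suppose that $V_j^\tau(m(u))\le\bar V$ for all $j$ and all $u\in\mathcal M$. Put $\bar F=\chi^2(\sqrt{2\bar V}+1)^2+2b$, and suppose that*
$$
\frac{L_1^2\bar F}{\mathcal R}+\Lambda_\tau\sqrt{d_\tau+\bar F}+e^{\bar F/4}\sup_j\zeta_j<1.\tag{13}
$$
*Then, for every initial state in $\mathcal M$ and every $n$,*
$$
\operatorname{dist}_\tau\big(\widehat Z_n,m(\mathcal M)\big)<1,\qquad
|\widehat Z_n-Z_n^\star|_\tau\le1+\big(2+L_1+L_1\sqrt{\bar F}\big)\sum_{k<n}L_k .
$$

**Remark (Interpretation).** Take $C_u=\sigma^2I$ in $\mathbb R^d$, $\tau\le\sigma$, and a single training law. Suppose that $m(\mathcal M)$ is a compact $C^2$ submanifold without boundary, on which this law has a density bounded below. Then we may take $\mathcal R\asymp1/\sigma$ and $\bar V=O(\log(1/\sigma))$. The three terms in (13) become small by decreasing first $\sigma$, then $\tau/\sigma$, and then the excess loss. None of these choices depends on the horizon, so the rollout stays near the encoded states even if the flow is chaotic. Its tracking error is $O\big(\sigma\sqrt{\log(1/\sigma)}\sum_{k<n}L_k\big)$.

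Our last bound uses none of Assumptions 1–3. Let $k_j^2$ be the loss (2) along one reference trajectory, that is, with $\pi_j$ the point mass at $U_j^\star$. Define $|\cdot|_{u,\tau}$, $d_\tau(u)$, $J_\tau(u)$ and $\Lambda_\tau(u)$ as before, with $C_u$ in place of $C$.

**Proposition 3.6 (Uniform bound under small total loss).** *Suppose that, for some $\tau>0$, we have $\Lambda_\tau(u)\le\frac12$, $d_\tau(u)\le\bar d$ and $J_\tau(u)\le\bar J$ on $\mathcal M$. If*
$$
k_j^2\le k_\star^2:=\frac{\tau^2\bar d\,e^{-\bar d/2}}{24\,\bar\alpha^2\|K\|_{\rm op}\,\bar J}\qquad(j<N),
$$
*then $\|\widehat Z_n-Z_n^\star\|\le(\sqrt2\,\Lambda_T+1)\,\tau\sqrt{\bar d}$ for all $n\le N$. For a random trajectory, this conclusion fails with probability at most $k_\star^{-2}\sum_{j<N}\kappa_j^2$, with $\kappa_j$ as in (3).*

In finite dimension, a suitable $\tau$ exists for every $\Lambda_T$ as soon as the covariances $C_u$ are uniformly bounded above and below. One can take $\tau^2\bar d\le\sup_u\operatorname{Tr}C_u$, so the error remains of the size of a single noisy step.

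## 4 Optimality of the Bounds

**Proposition 4.1 (Lower bounds).**

*(a) Fix $n\ge1$, $L\ge1$ and $\theta\in(0,1)$. There is a finite-dimensional model satisfying the hypotheses of Theorem 3.3, with $\chi=1$ and $b=\beta=0$, in which some initial state has*
$$
|\widehat Z_n-Z_n^\star|_0^2\ge(1-\theta)\,2nL^{2n}V_0^0(Z_0^\star)>0 .
$$
*In the same model, for $U_0^\star\sim\pi_0$,*
$$
\mathbb E|\widehat Z_n-Z_n^\star|_0^2\ge(1-\theta)\,nL^{2n}\max\big\{\mathbb EV_0^0(Z_0^\star),\,\mathcal I\big\}.
$$
*If $L=1$, the data are stationary and all steps use the same transition.*

*In the remaining parts, $\mathcal M$ is a single equilibrium, $C_u=K$, $\alpha\equiv1$, and $1<\lambda<\Lambda$.*

*(b) If $\mathcal Z=\mathbb R^d$ with $d\ge2$ and $K=I$, there is a $\Lambda$-Lipschitz transition with $\kappa_j^2\le d\lambda^2(\lambda/\Lambda)^{d-1}$ whose latent rollout error is a positive multiple of $\lambda^n-1$.*

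*(c) If $\mathcal Z$ is infinite-dimensional, the same growth occurs for $\Lambda$-Lipschitz transitions with arbitrarily small $\kappa_j$.*

Part (a) shows that the rate $L^n$, the factor $\sqrt n$ and the constant in (10) cannot be improved.

In the setting of (b), Proposition 3.6 with $\tau^{-2}=4\Lambda^2-1$ gives a bounded error whenever
$$
\kappa_j^2\le\frac{d}{96\Lambda^2}\,(2\sqrt e\,\Lambda)^{-d}.
$$
Letting $\lambda\downarrow1$ in (b) shows that divergence is possible at any loss level above $d\Lambda^{1-d}$. The threshold for guaranteed stability is therefore $\Lambda^{-d+O(1)}e^{O(d)}$.

By (c), no positive threshold in function space can depend on $\Lambda_T$ and $K$ alone. Some further quantity, such as $\Lambda_\tau$, is needed to remove the exponential growth from (3).

## 5 Conclusion and Outlook

The KL term of a variational latent Markov operator controls the amplification of errors as well as their one-step size. Its minimizer may be very steep, but each departure of the rollout from the true flow uses up free energy. With a fixed encoder covariance, the rollout consequently inherits the growth rate of the encoded PDE, and the resulting bound is sharp.

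**Limitations.** Theorems 3.3–3.5 use information about the encoder and the true flow that (3) does not need. They do not dominate (3) in every instance, for example when $\Lambda_T<\chi L$. The loss tolerances are worst-case and very small at practical latent dimensions; Proposition 4.1 shows that some exponential dependence on dimension is intrinsic. Proposition 3.6 also requires the irreducible part of the loss to be small. We prove sharpness only for $\chi=1$ and $b=\beta=0$, and we do not analyze optimization or sampling error.

**Future directions.** It would be useful to know whether the factor $\chi^n$ is necessary without a curvature condition. Another question is which architectures admit tolerances that depend only on the intrinsic dimension of the data.

## References

- Aishwarya, G. and Li, D. (2024). The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.
- Armegioiu, V. (2026). Memory-conditioned flow-matching for stable autoregressive PDE rollouts. arXiv:2602.06689.
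- Block, A., Jadbabaie, A., Pfrommer, D., Simchowitz, M. and Tedrake, R. (2023). Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior. arXiv:2307.14619.
- Carreira-Perpiñán, M. Á. (2007). Gaussian mean-shift is an EM algorithm. *IEEE Trans. Pattern Anal. Mach. Intell.* 29, 767–776.
- Chen, Z. and Deng, S. (2026). Latent generative solvers for generalizable long-term physics simulation. arXiv:2602.11229.
- Comaniciu, D. and Meer, P. (2002). Mean shift: A robust approach toward feature space analysis. *IEEE Trans. Pattern Anal. Mach. Intell.* 24, 603–619.
- Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93, 418–491.
- Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25, 2451–2492.
- Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 77–108.
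- Kolchinsky, A. and Tracey, B. D. (2017). Estimating mixture entropy with pairwise distances. *Entropy* 19, 361.
- Liao, J., Guilleminot, J. and Tarokh, V. (2026). Stable by construction: Variational latent Markov operators for long-horizon PDE prediction. arXiv:2609.16621.
- Liu, Q., Zanna, L. and Bruna, J. (2026). Towards infinitely long neural simulations: Self-refining neural surrogate models for dynamical systems. arXiv:2603.17750.
- Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 355–368.
- Sanchez-Gonzalez, A., Godwin, J., Pfaff, T., Ying, R., Leskovec, J. and Battaglia, P. (2020). Learning to simulate complex physics with graph networks. *ICML*.
- Wikner, A. et al. (2022). Stabilizing machine learning prediction of dynamics: Noise and noise-inspired regularization. arXiv:2211.05262.
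- Zhang, T. T., Pfrommer, D., Pan, C., Matni, N. and Simchowitz, M. (2025). Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.
- Zhao, Z. and Giannakis, D. (2014). Analog forecasting with dynamics-adapted kernels. arXiv:1412.3831.

## Appendix A: Gaussian Measures, Entropy and Reach

The facts in this appendix are known. We give short derivations in the forms that we use.

### A.1 Gaussian Identities

For a trace-class covariance $\Sigma$ and $a>0$,
$$
D_{\rm KL}\big(\mathsf N(x,\Sigma)\,\|\,\mathsf N(y,a^2K)\big)=D_{\rm KL}\big(\mathsf N(0,\Sigma)\,\|\,\mathsf N(0,a^2K)\big)+\frac{\|K^{-1/2}(x-y)\|^2}{2a^2},\tag{14}
$$
with values in $[0,\infty]$. To see this, apply the finite-dimensional formula on the span of the first $k$ eigenvectors of $K$. Each term increases to its infinite-dimensional value as $k\to\infty$.

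Next let $Y\sim\mathsf N(x,\Sigma)$, $\tau>0$ and $\omega(y)=\exp(-\|y-z\|^2/2\tau^2)$. Put $\rho^2=\langle x-z,(\Sigma+\tau^2I)^{-1}(x-z)\rangle$. Then
$$
\mathbb E\,\omega(Y)=\det(I+\tau^{-2}\Sigma)^{-1/2}e^{-\rho^2/2},\tag{15}
$$
$$
\frac{\mathbb E\big[\omega(Y)\|Y-z\|^2\big]}{\mathbb E\,\omega(Y)}\le\tau^2\Big(\operatorname{Tr}\big[\Sigma(\Sigma+\tau^2I)^{-1}\big]+\rho^2\Big).\tag{16}
$$
Indeed, in an eigenbasis of $\Sigma$, the coordinates of $Y-z$ are independent with laws $\mathsf N(h_i,\sigma_i^2)$. Completing the square in each coordinate gives (15). After weighting by $\omega$, the $i$th coordinate has mean $\tau^2h_i/(\sigma_i^2+\tau^2)$ and variance $\tau^2\sigma_i^2/(\sigma_i^2+\tau^2)$. Summing second moments gives (16).

### A.2 Free Energy and Mutual Information

The Gibbs variational principle states that
$$
2V_j^\tau(z)=\inf_q\Big\{2D_{\rm KL}(q\,\|\,\pi_j)+\mathbb E_q|m-z|_\tau^2\Big\}.\tag{17}
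$$
For $\tau>0$, it exhibits $\sqrt{2V_j^\tau}$ as an infimum of $1$-Lipschitz functions. Thus $\sqrt{2V_j^\tau}$ is $1$-Lipschitz in $|\cdot|_\tau$.

The following is a form of the Bhattacharyya bound of Haussler and Opper (1997) and Kolchinsky and Tracey (2017).

**Lemma A.1.** *Let $Z'$ be an independent copy of $Z=Z_0^\star$, and let $\mathbb E'$ denote expectation over $Z'$. Then*
$$
-\mathbb E\log\mathbb E'e^{-|Z-Z'|_0^2/2}\le4\mathcal I .
$$

*Proof.* Assume $\mathcal I<\infty$. By data processing and monotone convergence, we may project onto finitely many eigenvectors of $C$. Let $Y=Z+\Xi$, and let $f(x,y)$ be the density of $\mathsf N(x,C)$ at $y$ divided by the density of $Y$ at $y$. Then $\mathcal I=\mathbb E\log f(Z,Y)$ and
$$
\mathbb E'\sqrt{f(Z',y)}=\mathbb E\big[f(Z,Y)^{-1/2}\mid Y=y\big].
$$
Jensen's inequality gives $\mathbb E\log\mathbb E'\sqrt{f(Z',Y)}\ge-\mathcal I/2$. Applying it twice more, first over $Y$ given $Z$ and then over $Z'$, we obtain
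$$
-\mathcal I\le\mathbb E\log\mathbb E'\sqrt{\frac{f(Z',Y)}{f(Z,Y)}}\le\mathbb E\log\mathbb E'e^{-|Z-Z'|_0^2/8}\le\tfrac14\,\mathbb E\log\mathbb E'e^{-|Z-Z'|_0^2/2}.\qquad\square
$$

### A.3 Sets of Positive Reach

Let $A\subset\mathbb R^d$ be closed with reach at least $\mathcal R$. Suppose that $y$ has distance $\delta<\mathcal R$ from $A$, with nearest point $a$. Federer (1959, Theorem 4.8(7)) shows that
$$
\langle y-a,x-a\rangle\le\frac{\delta\,|x-a|^2}{2\mathcal R}\qquad(x\in A).
$$
Now let $y$ be the mean of a law on $A$ with variance $v$, so that $\delta^2\le v$. If $\delta<\mathcal R$, averaging the inequality gives $\delta\le(v+\delta^2)/(2\mathcal R)\le v/\mathcal R$. If $\delta\ge\mathcal R$, then $\delta\le\delta^2/\mathcal R\le v/\mathcal R$. This proves (12).

## Appendix B: Proofs and Auxiliary Results

### B.1 One-Step Estimates

**Proof of Lemma 3.1.**

*Step I: The excess loss.* By (14), the vector $R=K^{-1/2}(T_j(Y)-X^+)/\alpha_j(Y)$ is square integrable. Moreover, $\kappa_j^2$ equals $\frac12\mathbb E\|R\|^2$ plus a finite term that does not depend on $T_j$. Put $\bar R(Y)=\mathbb E[R\mid Y]$. Replacing $T_j$ by $T_j-\alpha_jK^{1/2}\bar R$ lowers the loss by $\frac12\mathbb E\|\bar R(Y)\|^2$, so this quantity is at most $r_j$. Therefore
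$$
\mathbb E\big\|\mathbb E[T_j(Y)-X^+\mid Y]\big\|^2\le2\bar\alpha^2\|K\|_{\rm op}\,r_j .\tag{18}
$$

*Step II: Comparison of covariances.* Let $\tau>0$. Assumption 1 gives $\chi^{-2}(C+\tau^2I)\preceq C_u+\tau^2I\preceq C+\tau^2I$. Hence
$$
|h|_\tau\le|h|_{u,\tau}\le\chi|h|_\tau,\qquad d_\tau(u)\le d_\tau .
$$
With $W_\tau=C(C+\tau^2I)^{-1}$, multiplicativity and cyclicity of the determinant give
$$
\frac{\det(I+\tau^{-2}C_u)}{\det(I+\tau^{-2}C)}=\det\big(I-H_u^{1/2}W_\tau H_u^{1/2}\big)=:e^{-2\ell_\tau(u)}.
$$
We have $0\preceq W_\tau\preceq I$, and $W_\tau$ increases as $\tau$ decreases. So $\ell_\tau(u)\in[0,b]$, and $\ell_\tau(u)$ is monotone in $\tau$.

*Step III: The case $\tau>0$.* Let $\omega$ be the window in (15), and define
$$
g_\tau(u)=J_\tau\,\mathbb E[\omega(Y)\mid U=u]=\exp\Big(\ell_\tau(u)-\tfrac12|m(u)-z|_{u,\tau}^2\Big).
$$
Put $G_\tau=\int g_\tau\,\mathrm d\pi_j$ and $p=p_\tau=g_\tau\pi_j/G_\tau$. By Step II and Jensen's inequality,
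$$
G_\tau\ge\int e^{-\chi^2|m(u)-z|_\tau^2/2}\,\pi_j(\mathrm du)\ge e^{-\chi^2V_j^\tau(z)}.
$$
Consequently,
$$
2D_{\rm KL}(p\,\|\,\pi_j)+\mathbb E_p|X-z|_{U,\tau}^2=2\,\mathbb E_p\ell_\tau-2\log G_\tau\le F,\tag{19}
$$
which implies (6).

Set $\psi=J_\tau\omega/G_\tau$. Then $\mathbb E\psi(Y)=1$ and $0\le\psi\le J_\tau/G_\tau$, so $\mathbb E\psi(Y)^2\le J_\tau e^{\chi^2V_j^\tau(z)}$. Also $\mathbb E[\psi(Y)X^+]=\mathbb E_pX^+$. Thus
$$
w=\mathbb E\big[\psi(Y)\big(T_j(z)-T_j(Y)\big)\big]+\mathbb E\big[\psi(Y)\big(T_j(Y)-X^+\big)\big].\tag{20}
$$
Applying (16) conditionally on $U$ and then using (19) gives
$$
\mathbb E\big[\psi(Y)\|Y-z\|^2\big]\le\tau^2(d_\tau+F).\tag{21}
$$
The first term of (20) therefore has $|\cdot|_\tau$-norm at most $\Lambda_\tau\sqrt{d_\tau+F}$. For the second term, condition on $Y$ and use Cauchy–Schwarz with (18). Its $\|\cdot\|$-norm is at most $\tau\zeta_je^{\chi^2V_j^\tau(z)/2}$. Since $|h|_\tau\le\|h\|/\tau$, we obtain (7).

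*Step IV: The case $\tau=0$ and $r_j=0$.* Now $F=2\chi^2V_j^0(z)+2b$. Apply Step III at scales $t\downarrow0$, noting that $V_j^t(z)\le V_j^0(z)$. The second term of (20) vanishes, so (21) gives
$$
\|T_j(z)-\mathbb E_{p_t}X^+\|\le\Lambda_T\,t\sqrt{d_t+F}\longrightarrow0 .
$$
By monotonicity, $\ell_t(u)$ and $|h|_{u,t}$ have limits $\ell_0(u)\in[0,b]$ and $|h|_{u,0}\ge|h|_0$. Hence $g_t$ converges pointwise to a function $g_0$ of the same form. Since $g_t\le e^b$, we have $G_t\to G_0\ge e^{-\chi^2V_j^0(z)}>0$. Put $p=g_0\pi_j/G_0$. Dominated convergence gives $\mathbb E_{p_t}X^+\to\mathbb E_pX^+$, so $w=0$. The computation (19) applies to $g_0$ and gives (6). $\square$

**Proof of Lemma 3.2.** Write $|\cdot|=|\cdot|_\tau$, $x=m(u)$ and $x^+=m(Su)$. Let $\bar X$ and $\bar X^+$ be the means of $X$ and $X^+$ under $p$. By (6) and Assumption 2, both $X-x$ and $X^+-x^+$ are square integrable in $|\cdot|$. The calculations below therefore take place in a Hilbert space, also when $\tau=0$.

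A variance is half the mean squared distance between two independent copies. Assumption 2 thus gives
$$
\Delta:=L^2\operatorname{Var}_pX-\operatorname{Var}_pX^+\ge0 .
$$
Define $s\ge0$ by
$$
s^2=L^2|\bar X-z|^2+\Delta=L^2\,\mathbb E_p|X-z|^2-\operatorname{Var}_pX^+ .
$$
Using Assumption 2 again,
$$
\begin{aligned}
|\bar X^+-x^+|^2&=\mathbb E_p|X^+-x^+|^2-\operatorname{Var}_pX^+\\
&\le L^2|\bar X-x|^2+\Delta\\
&\le\big(L|z-x|+L|\bar X-z|\big)^2+\Delta\\
&\le\big(L|z-x|+s\big)^2 .
\end{aligned}
$$
Adding $|w|$ to the square root proves (8).

For (9), test (17) with $q=S_\#p$. Assumption 3 and data processing give
$$
D_{\rm KL}(q\,\|\,\pi_{j+1})\le D_{\rm KL}(S_\#p\,\|\,S_\#\pi_j)+\beta\le D_{\rm KL}(p\,\|\,\pi_j)+\beta .
$$
Moreover, $\mathbb E_q|m-z^+|^2=\operatorname{Var}_pX^++|w|^2$. Hence
$$
2V_{j+1}^\tau(z^+)+s^2\le2D_{\rm KL}(p\,\|\,\pi_j)+L^2\,\mathbb E_p|X-z|^2+2\beta+|w|^2 .
$$
Since $L\ge1$, (6) yields (9). $\square$

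### B.2 Rollout Bounds

Throughout this subsection, write $v_j=V_j^\tau(\widehat Z_j)$ and $E_j=|\widehat Z_j-Z_j^\star|_\tau$, so that $E_0=0$.

**Proof of Theorem 3.3.** Here $\tau=0$, and we may assume $v_0<\infty$. Put $\Gamma=\chi L$. Apply Lemmas 3.1 and 3.2 successively with $z=\widehat Z_j$ and $u=U_j^\star$. By induction, $v_j$ and $E_j$ are finite, and there are $s_j\ge0$ with
$$
E_{j+1}\le\Gamma E_j+s_j,\qquad 2v_{j+1}+s_j^2\le2\Gamma^2(v_j+b+\beta).
$$
Multiply the second inequality by $\Gamma^{-2(j+1)}$ and sum over $j<n$. The free energies telescope and $v_n\ge0$, so
$$
\sum_{j<n}\Gamma^{-2(j+1)}s_j^2\le2v_0+2n(b+\beta).
$$
The first inequality gives $E_n\le\Gamma^n\sum_{j<n}\Gamma^{-(j+1)}s_j$. Cauchy–Schwarz now proves (a).

For (b), the inequality $\pi_0\ge\mu_0/\varrho$ and Lemma A.1 give $\mathbb Ev_0\le4\mathcal I+\log\varrho$. Take expectations in (10), and apply (4) with Minkowski's inequality. $\square$

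**Proof of Theorem 3.4.** The two lemmas provide $s_j$ and $w_j$, with $F_j=2\chi^2v_j+2b$. By (7),
$$
|w_j|_\tau^2\le2\Lambda_\tau^2(d_\tau+F_j)+2\zeta_j^2e^{\chi^2v_j}.
$$
Adding $|w_j|_\tau^2$ to both sides of (9) gives
$$
\begin{aligned}
2v_{j+1}+s_j^2+|w_j|_\tau^2&\le(L^2+4\Lambda_\tau^2)F_j+2\beta+4\Lambda_\tau^2d_\tau+4\zeta_j^2e^{\chi^2v_j}\\
&\le\Gamma^2\Big[2v_j+2\big(b+\beta+2\Lambda_\tau^2d_\tau\big)+4\zeta_j^2e^{\chi^2v_j}\Big].
\end{aligned}
$$
Multiplying by $\Gamma^{-2(j+1)}$ and summing, we obtain, for $n\le N$,
$$
2\Gamma^{-2n}v_n+\sum_{j<n}\Gamma^{-2(j+1)}\big(s_j^2+|w_j|_\tau^2\big)\le2B-1+4\sum_{j<n}\zeta_j^2e^{\chi^2v_j}.\tag{22}
$$
If $v_j\le\Gamma^{2j}B$ for all $j<n$, then (11) bounds the right side by $2B$, and so $v_n\le\Gamma^{2n}B$. By induction, the left side of (22) is at most $2B$ for every $n\le N$. Finally, (8) and Cauchy–Schwarz give
$$
E_n\le\Gamma^n\sum_{j<n}\Gamma^{-(j+1)}\big(s_j+|w_j|_\tau\big)\le\Gamma^n\sqrt{2n\cdot2B}.\qquad\square
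$$

**Proof of Theorem 3.5.** We construct states $u_j\in\mathcal M$ with $|\widehat Z_j-m(u_j)|_\tau<1$, starting from $u_0=U_0^\star$. Given $u_j$, the Lipschitz property of $\sqrt{2V_j^\tau}$ gives $\sqrt{2v_j}\le\sqrt{2\bar V}+1$. Lemma 3.1 therefore applies at $\widehat Z_j$ with $F\le\bar F$. Let $p$ and $w$ be as in that lemma.

We have $\operatorname{Var}_pX^+\le L_1^2\operatorname{Var}_pX\le L_1^2\bar F$. Apply (12) to $S_\#p$, and then use (7) and (13):
$$
\operatorname{dist}_\tau\big(\widehat Z_{j+1},m(\mathcal M)\big)\le L_1^2\bar F/\mathcal R+|w|_\tau<1 .
$$
This provides $u_{j+1}$ and proves the first claim.

Next,
$$
|\mathbb E_pX^+-m(Su_j)|_\tau\le L_1\,\mathbb E_p|X-m(u_j)|_\tau\le L_1\big(\sqrt{\bar F}+1\big).
$$
Since $|w|_\tau<1$, it follows that $|m(u_{j+1})-m(Su_j)|_\tau\le2+L_1+L_1\sqrt{\bar F}$. In the identity
$$
m(u_n)-m(S^nu_0)=\sum_{j<n}\Big[m\big(S^{n-1-j}u_{j+1}\big)-m\big(S^{n-1-j}Su_j\big)\Big],
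$$
the $j$th term thus has norm at most $L_{n-1-j}\big(2+L_1+L_1\sqrt{\bar F}\big)$. Adding $|\widehat Z_n-m(u_n)|_\tau<1$ proves the second claim. $\square$

**Proof of Proposition 3.6.** Put $\rho_j=|\widehat Z_j-Z_j^\star|_{U_j^\star,\tau}$. We show by induction that $\rho_j^2\le\bar d$, starting from $\rho_0=0$.

Take $z=\widehat Z_j$, $Y\sim Q(\cdot\mid U_j^\star)$ and $\psi=\omega/\mathbb E\omega(Y)$. By (15), (16) and the induction hypothesis,
$$
\mathbb E\psi(Y)^2\le\sup\psi\le\bar Je^{\bar d/2},\qquad \mathbb E\big[\psi(Y)\|Y-z\|\big]\le\tau\sqrt{2\bar d}.
$$
The error $\widehat Z_{j+1}-Z_{j+1}^\star$ equals the right side of (20) with $X^+=Z_{j+1}^\star$. By (14),
$$
\mathbb E\|T_j(Y)-Z_{j+1}^\star\|^2\le2\bar\alpha^2\|K\|_{\rm op}k_j^2 .
$$
So the second term of (20) has $\|\cdot\|$-norm at most $\tau\sqrt{\bar d/12}$. Estimating the first term in each of the two norms gives
$$
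\rho_{j+1}\le\Big(\tfrac1{\sqrt2}+\tfrac1{\sqrt{12}}\Big)\sqrt{\bar d}\le\sqrt{\bar d},\qquad
\|\widehat Z_{j+1}-Z_{j+1}^\star\|\le\Big(\sqrt2\,\Lambda_T+\tfrac1{\sqrt{12}}\Big)\tau\sqrt{\bar d}.
$$
The probability statement follows from $\mathbb Ek_j^2=\kappa_j^2$, Markov's inequality and a union bound. $\square$

### B.3 Lower Bounds

**Proof of Proposition 4.1(a).**

*Step I: The model.* Fix $\epsilon\in(0,\frac12)$ and put $c=1+\epsilon$. For a large parameter $a$, let $M=\lceil e^{cna^2}\rceil$. Take $\mathcal U=\mathcal Z=\mathcal M=\mathbb R^2\times\mathbb R^M$, $m=\mathrm{id}$, $C_u=K=I$, $\alpha\equiv1$ and $Su=Lu$. Let $\pi_0$ give mass $\epsilon/(2n)$ to each of
$$
y_l^\pm=a\big(l,\ \pm\sqrt{c(n-l)},\ 0\big),\qquad 1\le l\le n,
$$
counted with multiplicity, and mass $(1-\epsilon)/M$ to each of
$$
x_i=a\big(0,\ 0,\ \sqrt{cn}\,e_i\big),\qquad 1\le i\le M.
$$
Let $\pi_j=(S^j)_\#\pi_0$ and
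$$
T_j(z)=L\,\frac{\int x\,e^{-\|x-z\|^2/2}\,\pi_j(\mathrm dx)}{\int e^{-\|x-z\|^2/2}\,\pi_j(\mathrm dx)} .
$$
This is $\mathbb E[X^+\mid Y=z]$, so $r_j=0$. Its Jacobian is $L$ times the covariance of a law on a fixed finite set, so $T_j$ is Lipschitz. Only the steps $j<n$ are used. All limits below are as $a\to\infty$, with $n$, $L$ and $\epsilon$ fixed.

*Step II: The rollout.* By symmetry, a rollout whose second coordinate starts at zero keeps that coordinate equal to zero. Put $f_k(l)=(l-k)^2+c(n-l)$. The squared distance from $a(k,0,0)$ to $y_l^\pm$ is $a^2f_k(l)$, and to each $x_i$ it is $a^2f_k(0)$. For every integer $l\ne k+1$,
$$
f_k(l)-f_k(k+1)=(l-k-1)(l-k-\epsilon)\ge\epsilon .
$$
Suppose that $k<n$ and $\widehat Z_k=aL^k[(k,0,0)+o(1)]$. Then the normalized weights defining $T_k(\widehat Z_k)$ put mass $1-o(1)$ on the pair $L^ky_{k+1}^\pm$, split equally. All atoms of $\pi_k$ have norm $O(aL^k)$, so
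$$
\widehat Z_{k+1}=aL^{k+1}\big[(k+1,0,0)+o(1)\big].
$$
For the initial state $0$, this induction starts at $k=0$.

For the initial state $x_i$, the squared distance to $y_l^\pm$ is $a^2(cn+f_0(l))$, and to every other $x_{i'}$ it is $a^2(cn+f_0(0))$. The unnormalized weight of $x_i$ itself is at most $1/M\le e^{-a^2(cn+f_0(0))/2}$. The first step therefore again concentrates on $y_1^\pm$, and the induction starts at $k=1$. In both cases, uniformly in $i$,
$$
\widehat Z_n=aL^n\big[(n,0,0)+o(1)\big].
$$
The reference trajectory has first coordinate zero, so the squared error is at least $(1-o(1))\,a^2n^2L^{2n}$.

*Step III: The free energy.* Keeping only the pair $y_1^\pm$ in (5), and using $f_0(1)\le cn$, gives
$$
2V_0^0(0)\le cna^2+O(1),\qquad V_0^0(x_i)\le cna^2+O(1).
$$
Also $V_0^0(y_l^\pm)\le\log(2n/\epsilon)$, and $\mathcal I\le\log(M+2n)=cna^2+O(1)$. The first claimed inequality thus holds with the factor $1/c-o(1)$, and the second with the factor $(1-\epsilon)/c-o(1)$. Choose $\epsilon$ small and then $a$ large. $\square$

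**Proof of Proposition 4.1(b) and (c).** Encode the equilibrium as $0$, and put $\gamma=\sqrt{\Lambda^2-\lambda^2}$. For a unit vector $e$ and $t>0$, define
$$
T(z)=\Big(t+\lambda\langle z,e\rangle-\gamma\,\big\|z-\langle z,e\rangle e\big\|\Big)_+\,e .
$$
This map is $\Lambda$-Lipschitz by Cauchy–Schwarz, and $T^n(0)=t\,\frac{\lambda^n-1}{\lambda-1}\,e$. By (14), its loss is $\frac12\mathbb E\|K^{-1/2}T(Y)\|^2$ with $Y\sim\mathsf N(0,K)$.

For (b), first set $t=0$. Then $\|T(Y)\|\le\lambda\|Y\|$, and $T(Y)$ vanishes unless the angle between $Y$ and $e$ is at most $\arcsin s$, where $s=\lambda/\Lambda$. This event is independent of $\|Y\|$ and has probability
$$
\frac{\int_0^sx^{d-2}(1-x^2)^{-1/2}\,\mathrm dx}{2\int_0^1x^{d-2}(1-x^2)^{-1/2}\,\mathrm dx}\le\frac{s^{d-1}}2,
$$
as the substitution $x=sx'$ shows. The loss at $t=0$ is therefore at most $\frac14d\lambda^2s^{d-1}$. It is continuous in $t$, so a small $t>0$ proves (b).

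For (c), let $(c_i,e_i)$ be the eigenpairs of $K$. Take $e=e_i$ and $t=\sqrt{c_i}$ with $i\ge2$. For independent standard normal variables $\xi$ and $\xi'$, the loss is at most
$$
\tfrac12\,\mathbb E\Big(1+\lambda\xi-\gamma\sqrt{c_1/c_i}\;|\xi'|\Big)_+^2 .
$$
Since $c_i\to0$, this tends to zero by dominated convergence. $\square$
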